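# On the Limit Laws of the EM Algorithm for Learning Two-Component Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limiting distribution of the EM algorithm for symmetric two-component mixed linear regression. The signal-to-noise ratio (SNR) ranges from zero to infinity, and the dimension $d$ may be as large as $n/\mathrm{polylog}(n)$. Kwon, Ho and Caramanis determined the order of EM's error in this range and asked for a central limit theorem and confidence intervals.

The law is governed by $\lambda=\mathrm{SNR}^2\sqrt{2n/d}$. In growing dimension, every linear functional of the output is asymptotically normal on each side of $\lambda=1$, with explicit variance. As $\lambda\to\infty$ this variance becomes the Cramér–Rao bound. Even so, when $(d/n)^{1/4}\ll\mathrm{SNR}\ll(d^2/n)^{1/4}$ and the SNR is bounded, the classical Wald interval can have coverage tending to zero.

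We construct a confidence set that is valid uniformly over all SNRs. Its length drops from order $n^{-1/4}$ to order $(nd)^{-1/4}$ at the transition, and we prove that $n^{-1/4}$ is unimprovable below it. One limit law is left undetermined: that of the component along the signal when $\lambda\to1$ and $d>n^{1/100}$.

## 1 Introduction

Mixture models are usually fitted by the expectation-maximization (EM) algorithm, and the fit is usually reported with standard errors computed from the Fisher information. The theory behind these standard errors holds the dimension fixed and keeps the components apart [22]. It does not cover high-dimensional mixtures with overlapping components, where the likelihood is non-concave and the information is nearly singular.

Symmetric two-component mixed linear regression is a standard test case. Writing $\eta$ for the SNR, Kwon, Ho and Caramanis [13] showed that EM has error of order $\max\{1,\eta^{-1}\}\sqrt{d/n}$ when $\eta\gtrsim(d/n)^{1/4}$, and of order $(d/n)^{1/4}$ otherwise, up to logarithms. These are the minimax rates [9]. A rate does not tell a user how far to trust a fitted coefficient, however. Their paper closes by posing the central limit theorem for EM in all SNR regimes, and the resulting uncertainty quantification, as an open problem.

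**Our contributions:** We treat this problem for $n\ge d\,\mathrm{polylog}(n)$, without sparsity or sample splitting. Let $\lambda=\eta^2\sqrt{2n/d}$.

1. **Above $\lambda=1$.** EM is asymptotically normal around a shrunken copy of the true parameter. The SNR may grow arbitrarily fast.
2. **Below $\lambda=1$.** In growing dimension, EM is asymptotically normal around zero. The standard deviation along the signal exceeds that in other directions by the factor $(1-\lambda)^{-1}$.
3. **Through $\lambda=1$.** In fixed or slowly growing dimension, EM can be coupled with the rescaled top eigenvector of a spiked Gaussian matrix.
4. **Inference.** We locate the point at which Wald intervals fail and give a confidence set that is valid at every SNR, including $\lambda=1$.

Thus $(d/n)^{1/4}$ is not the only critical scale. Rate-optimal estimation changes character there, but classical inference requires the larger signal $(d^2/n)^{1/4}$.

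### 1.1 Prior Art

The non-asymptotic theory of EM gives error bounds: locally at high SNR [3], from a random start [14], and under weak separation [11, 13, 25]. Of these, [13] is closest to our setting.

Distributional results are available under stronger restrictions. For a fixed nonzero parameter in fixed dimension, asymptotic normality is classical [22]; Luo and Hashemi [18] recently proved it for score matching in this model. Wang et al. [24] and Zhang et al. [26] develop inference for sparse versions of EM with a strong signal. Non-normal limits of maximum likelihood at singular points are known in fixed dimension [23], including for over-specified mixtures [15]. The fixed-$d$ case of Theorem 1(c) is of this type. To our knowledge, no earlier limit law for EM covers weak separation in growing dimension.

For convex M-estimators with $d$ proportional to $n$, coordinatewise normality is proved in [17, 27]. We borrow the rotational representation used in [27], and the pairing of leave-one-out expansions with the Efron–Stein inequality from [12]. The marginal theorem in [27] concerns directions nearly orthogonal to the signal. Most of our work goes into the signal direction itself.

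The location of the transition is the one expected from spiked matrices [2, 4] and from weak recovery in phase retrieval [19]. Eigenvector fluctuations of spiked matrices are studied in [5, 8], and uniform inference on the spike strength in [7]. These results do not transfer to EM by a norm bound when $d$ is large. The available bounds on the distance from EM to an eigenvector then far exceed the fluctuations of a single coordinate.

**Organization:** Section 2 states the results and Section 3 outlines the arguments. Section 4 lists what remains open. Full proofs are in the appendices.

## 2 Limit laws of the EM algorithm

### 2.1 Problem setup

We observe $n$ independent copies of $(X,Y)$, where
$$Y=R\,X^\top\theta^*+Z.$$
Here $X\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$ and the uniform sign $R$ are independent, and $d\ge2$. Write $\theta^*=\eta u$ with $\|u\|=1$, and set
$$\lambda=\eta^2\sqrt{2n/d},\qquad x=\lambda^{-2},\qquad \Pi=I-uu^\top .$$
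Let $P_n$ denote the sample average and let $\hat\Sigma=P_n[XX^\top]$. Up to a constant, the log-likelihood is
$$L(\theta)=P_n\big[\log\cosh(YX^\top\theta)-\tfrac12(X^\top\theta)^2\big],$$
and EM iterates $\theta^{t+1}=M(\theta^t)$, where
$$M(\theta)=\hat\Sigma^{-1}P_n[XY\tanh(YX^\top\theta)]=\theta+\hat\Sigma^{-1}\nabla L(\theta).$$

Put $\psi(\xi,y)=y\tanh(\xi y)-\xi$, $g=X^\top u$ and $\psi_*=\psi(\eta g,Y)$. The Fisher information is
$$J=J_\parallel uu^\top+J_\perp\Pi,\qquad J_\parallel=\mathbb E[g^2\psi_*^2],\quad J_\perp=\mathbb E[\psi_*^2].$$

Let $W=P_n[(Y^2-1)XX^\top]$ and $\zeta=P_nY^2-1$, so that $\mathbb EW=\eta^2I+2\theta^*\theta^{*\top}$ and $\mathbb E\zeta=\eta^2$. Unless stated otherwise, EM starts from
$$\theta^0\in\arg\max_\theta\ \big\{\tfrac12\theta^\top W\theta-\tfrac34(\theta^\top\hat\Sigma\theta)^2\big\},$$
with a uniformly random sign. This is a spectral start: $\theta^0$ is a multiple of the top generalized eigenvector of $(W,\hat\Sigma)$.

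Finally, let $t(\eta)=\lceil\max\{1,\eta^{-2}\}\log^2(n+\eta)\rceil$, and let $\mu(\eta)$ be the lower median of $|u^\top\theta^{t(\eta)}|$. By rotational invariance, $\mu(\eta)$ depends only on $(n,d,\eta)$, so it can be computed by simulation.

### 2.2 Main results

All limits are taken as $n\to\infty$. The dimension $d$, the parameter $\theta^*$, the iteration count $t$ and a unit vector $a$ may depend on $n$. **Throughout, we assume $n\ge d\log^Kn$ for a sufficiently large universal constant $K$.**

**Theorem 1.** *Let $\hat\theta=\theta^t$.*

*(a) (Above the threshold.) Suppose that $\lambda\to\infty$, or that $d\to\infty$ and $\lambda\to\lambda_0\in(1,\infty)$. Let $t\ge t(\eta)$, and choose the sign of $\hat\theta$ so that $u^\top\hat\theta\ge0$. Then $\mu(\eta)^2/\eta^2=(1-x)(1+2x/3)+o(1)$, and*
$$\sqrt{\frac nV}\;a^\top\Big(\frac{\eta}{\mu(\eta)}\hat\theta-\theta^*\Big)\Rightarrow\mathcal N(0,1),$$
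*where*
$$V=\frac{\nu(x)(a^\top u)^2}{J_\parallel}+\frac{1-(a^\top u)^2}{(1-x)J_\perp},\qquad \nu(x)=\frac{3(6-x+35x^2-6x^3+16x^4)}{2(3+2x)^2(1-x)^3}.$$

*(b) (Below the threshold.) Suppose that $d\to\infty$ and $\lambda\to\lambda_0\in[0,1)$. For any $t\ge0$, we have $a^\top\hat\theta/\sqrt{V_0}\Rightarrow\mathcal N(0,1)$, where*
$$V_0=\frac{4+\lambda}{3\sqrt{2nd}}\left(1-(a^\top u)^2+\frac{(a^\top u)^2}{(1-\lambda)^2}\right).$$
*For $a\perp u$ this also holds when $\lambda_0=1$, with the bracket equal to one.*

*(c) (Through the threshold.) Suppose that $d\le n^{1/100}$ and $\lambda=O(1)$. Let $\Gamma$ be a GOE matrix with off-diagonal variance $1$, let $N_\zeta\sim\mathcal N(0,1)$ be independent of it, and put*
$$W^G=\eta^2I+2\theta^*\theta^{*\top}+\sqrt{2/n}\,(\Gamma+N_\zeta I).$$
*Let $\theta^G$ be a top eigenvector of $W^G$, scaled to have squared norm $\lambda_{\max}(W^G)_+/3$. There is a coupling under which, for any $t\ge0$,*
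$$\min_\pm\|\hat\theta\pm\theta^G\|=o_P(n^{-0.3}).$$

The error in (c) is negligible even on the scale $(nd)^{-1/4}$ of one coordinate. The procedure is affinely equivariant, so for $X\sim\mathcal N(0,\Sigma)$ the theorem applies to $\Sigma^{1/2}\hat\theta$ and $\Sigma^{1/2}\theta^*$.

For bounded SNR, the same laws hold for randomly initialized EM run to convergence.

**Theorem 2.** *Suppose that $\eta=O(1)$, and draw $\theta^0\sim\mathcal N(0,I_d)$ independently of the data. Then EM converges almost surely. Theorem 1 holds with $\hat\theta$ replaced by the limit $\theta^\infty$, with the same function $\mu$.*

Theorems 1 and 2 are proved in Appendices B and C.

### 2.3 Tightness of the results

**Middle-to-high SNR.** Since $\nu(0)=1$, we have $V\sim a^\top J^{-1}a$ whenever $\eta\gg(d/n)^{1/4}$. The variance therefore attains the Cramér–Rao value, with no logarithmic loss in the condition on $\eta$. For bounded $\lambda$, the variance orthogonal to the signal is larger by the factor $(1-x)^{-1}$.

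**Low SNR.** Parts (a) and (b) agree at the threshold. For $a\perp u$, both give $a^\top\hat\theta$ the variance $5/(3\sqrt{2nd})$ as $\lambda\to1$. Along $u$, the normalized variance diverges from both sides. The assumption $d\to\infty$ is necessary for normality at bounded $\lambda$: in fixed dimension, the limit in (c) has an atom at zero.

### 2.4 Towards uncertainty quantification

Only $|a^\top\theta^*|$ is identifiable. Let $q_\alpha$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$. The Wald interval is $|a^\top\hat\theta|\pm q_\alpha(a^\top J(\hat\theta)^{-1}a/n)^{1/2}$, where $J(\hat\theta)$ is the Fisher information at $\hat\theta$.

**Theorem 3.** *Suppose that $\lambda\to\infty$, $\eta=O(1)$ and $t\ge t(\eta)$. Then*
$$\mu(\eta)-\eta=-(1+o(1))\,\frac dn\cdot\frac{\eta(1-J_\parallel)}{J_\parallel J_\perp}+o\Big(\frac1{\eta\sqrt n}\Big).$$
*If $\eta\gg(d^2/n)^{1/4}$, the Wald interval has asymptotic coverage at least $1-\alpha$ for every $a$. If $\eta\ll(d^2/n)^{1/4}$, its coverage for $a=u$ tends to zero.*

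To remove the bias, set $\hat\eta=\sqrt{\zeta_+}$ and $\hat\lambda=\zeta\sqrt{2n/d}$. Run EM for $2t(\hat\eta)$ steps and put
$$\tilde\theta=\frac{\hat\eta}{\mu(\hat\eta)}\,\hat\theta .$$
Estimating $\eta$ changes the variance. Define $\tilde V$ as $V$ with $\nu$ replaced by
$$\tilde\nu=\nu+3k\Big(k-\frac2{3+2x}\Big),\qquad k=\frac{2x(1+4x)}{(3+2x)(1-x)}.$$
Let $\hat V$ be $\tilde V$ evaluated at $\hat\eta$, with $(a^\top u)^2$ replaced by $\min\{1,(a^\top\tilde\theta/\hat\eta)^2\}$. With $T=\frac12P_n[(Y^2-1)((a^\top X)^2-1)]$, define
$$C_{\rm EM}=|a^\top\tilde\theta|\pm q_\alpha\sqrt{\hat V/n},\qquad C_{\rm mom}=\{w\ge0:|w^2-T|\le q_\alpha/\sqrt n\}.$$

Fix any $\gamma>0$ and let $\gamma_n=\gamma+d^{-1/2}\log\log n$. We report $\mathcal C=C_{\rm EM}$ if $\hat\lambda\ge1+3\gamma_n$, and $\mathcal C=C_{\rm mom}$ if $\hat\lambda\le1+\gamma_n$. In between, we report their union.

**Theorem 4.**

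*(a) (Uniform validity.)* $\displaystyle\liminf_{n\to\infty}\ \inf_{d,\,a,\,\theta^*\in\mathbb R^d}\mathbb P(|a^\top\theta^*|\in\mathcal C)\ge1-\alpha$.

*(b) (Studentized limit.) In the setting of Theorem 1(a), $\hat V/\tilde V\to1$ in probability and $\sqrt{n/\hat V}\,a^\top(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,1)$.*

*(c) (Lower bound.) Let $d\to\infty$, $\lambda\to\lambda_0\in(0,1)$ and $\alpha<1/2$. There is $c>0$ with the following property. If a confidence set for $|a^\top\theta^*|$ has asymptotic coverage at least $1-\alpha$ uniformly on the sphere $\|\theta^*\|=\eta$, then for all large $n$, at some point of that sphere, its diameter is at least $cn^{-1/4}$ with probability at least $c$.*

Hence $\mathcal C$ has the Cramér–Rao length when $\lambda\to\infty$. In growing dimension, its length is of order $(nd)^{-1/4}$ for $1+3\gamma<\lambda_0<\infty$. For $0<\lambda_0<1$ it is $O(n^{-1/4})$, which is optimal. The best achievable length therefore jumps by a factor of order at least $d^{1/4}$ at $\lambda=1$, although the $\ell_2$ rate has the same order on both sides.

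## 3 Overview of Techniques in Main Theorems

### 3.1 Proof Sketch of Theorem 1

Rotational invariance reduces the problem to the overlap $m=|u^\top\hat\theta|$. When $d$ is close to $n$, the remainder of a Taylor expansion of $m$ is much larger than its standard deviation. We show instead that the remainder is nearly deterministic.

**Middle-to-high SNR regime.** We compute the influence of each observation on $m$ and show that it matches the influence on the linear score term. The Efron–Stein inequality then bounds the variance of the remainder. A clipped likelihood keeps all bounds independent of $\eta$.

**Low SNR regime, above the threshold.** Here $L$ is close to $Q(\theta)=\frac12\theta^\top W\theta-\frac34\|\theta\|^4$, whose maximizer is an eigenvector of $W$. The same comparison of influences transfers fluctuations from this eigenvector to EM. We analyze the eigenvector by conditioning on everything except the signs of $X_i^\top u$.

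**Low SNR regime, below the threshold.** The eigengap closes, and perturbation arguments fail. We place a Gaussian prior on $\theta^*$ and show that the posterior is a bounded radial tilt of a nearly Gaussian measure. Stein's method gives the posterior law of the overlap with any approximate maximizer of $L$. Conditioning the prior on a thin shell returns us to a fixed $\theta^*$.

### 3.2 Proof Sketch of Theorems 2–4

From a random start, EM converges to a second-order stationary point, and every such point is covered by the proof of Theorem 1. Theorem 3 follows from a second-order expansion of the score equation. Theorem 4 requires the increments of the implicitly defined function $\mu$, which we obtain from Le Cam's third lemma.

## 4 Conclusion

We have identified the law of EM on both sides of a sharp threshold and derived confidence sets that need no assumption on the SNR. Several questions remain.

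- We do not determine the law of $u^\top\hat\theta$ when $\lambda\to1$ and $d>n^{1/100}$. Theorem 4(a) does not need it.
- The constants $K$ and $1/100$ are not optimized, and the proportional regime $n\asymp d$ is not covered.
- Theorem 2 gives no bound on the number of iterations.
- As in the main results of [13], the noise variance and the mixing weights are known.

## Appendix A. Additional Notations

All our statistics depend on $Y_i$ only through $|Y_i|$. We may therefore take $Y=\xi^*+Z$, where $\xi^*=\eta g$. Primes on $\psi$ denote derivatives in its first argument, and a star denotes evaluation at $(\xi^*,Y)$. Set
$$\ell=\log n,\quad \varepsilon=\sqrt{d/n},\quad s=\sqrt2\,\varepsilon,\quad\kappa=\min\{1,\eta^2\},\quad\delta=\varepsilon/\kappa,\quad\sigma=(n\kappa)^{-1/2}.$$
Note that $\eta^2=\lambda s/2$. The score is $S=P_n[\psi_*X]$, and $S_1=u^\top S$. We pass to subsequences freely.

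An event holds *w.o.p.* if its complement has probability $O(n^{-p})$ for every $p$. The symbol $\tilde O$ hides a fixed power of $\ell$. The proofs split into two regimes, using a large constant $A$.

- **Middle-to-high SNR: $\lambda\ge\ell^A$.** Hidden powers do not depend on $A$ or $K$. For $K\ge2A$ we have $\varepsilon\le\delta\le2\ell^{-A}$. We choose $A$ so that every $\tilde O(\delta^{1/4})$ that occurs is $o(1)$.
- **Low SNR: $\lambda\le\ell^A$.** Hidden powers may depend on $A$. We then choose $K$ so that every $\tilde O(\varepsilon^{1/6})$ that occurs is $o(1)$. In particular, $\eta\to0$.

**Standard events.** Gaussian singular value bounds and a union bound give, w.o.p.,
$$\|\hat\Sigma-I\|=\tilde O(\varepsilon),\qquad |g_i|,|Z_i|\le\ell,\qquad \Big\|\sum_{i\in\mathcal B}X_iX_i^\top\Big\|=\tilde O(d+|\mathcal B|)\ \text{ for all }\mathcal B\subseteq[n].\tag{1}$$

**The score.** We have $|\psi_*|\le(1+Y^2)|\xi^*|$. Also, $\psi_*=Z-Y(1-\tanh(\xi^*Y))$. Treating $|\xi^*|\ge1+2|Z|$ and its complement separately gives $|\psi_*|\le C(1+|Z|)$. Hence
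$$|\psi_*|\le C\sqrt\kappa\,(1+|g|+|Z|)^3,$$
and Hoeffding's inequality after truncation gives $\|S\|=\tilde O(\sqrt\kappa\,\varepsilon)$ w.o.p.

In every $L^p$, we have $\psi_*/\eta\to(Z^2-1)g$ as $\eta\to0$, and $\psi_*\to Z$ as $\eta\to\infty$. Therefore $J_\parallel\asymp J_\perp\asymp\kappa$, with $J_\parallel\sim6\eta^2$ and $J_\perp\sim2\eta^2$ at zero. Lyapunov's theorem gives $\sqrt{n/J_\parallel}\,S_1\Rightarrow\mathcal N(0,1)$, and the analogous limit for $S$ when $d$ is fixed. We also use the likelihood identities $\mathbb E[\psi_*\mid X]=\mathbb E[\psi_*'+\psi_*^2\mid X]=0$.

**Efron–Stein.** If $\Phi_i$ does not depend on observation $i$, then $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi_i)^2$. In each application the differences have polynomially bounded fourth moments, so it suffices to bound them w.o.p.

**Rotational representation.** Let $m=|u^\top\hat\theta|$ and $\rho=\|\Pi\hat\theta\|$. The law of $\hat\theta$ is invariant under a sign change and under orthogonal maps fixing $u$. Hence
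$$\hat\theta=\pm mu+\rho\,v_\perp,\tag{2}$$
where the sign is uniform and $v_\perp$ is uniform on the unit sphere of $u^\perp$. The sign, $v_\perp$ and $(m,\rho,\zeta)$ are independent.

When $d\to\infty$, Theorem 1(a) therefore follows once we find deterministic $m_n$ such that
$$\frac{m_n^2}{\eta^2}=(1-x)\Big(1+\frac{2x}3\Big)+o(1),\qquad \sqrt{\frac{nJ_\parallel}{\nu(x)}}\,\frac{\eta(m-m_n)}{m_n}\Rightarrow\mathcal N(0,1),\qquad\frac{\eta^2\rho^2}{m_n^2}=\frac{(1+o_P(1))\,d}{(1-x)nJ_\perp}.\tag{3}$$
Indeed, the middle statement forces $\mu(\eta)=m_n+o(\sigma)$.

## Appendix B. Proof of Theorem 1

We use two general lemmas. The proofs of all lemmas are in Appendices D and E.

**Lemma 1.** *Let $w_\theta=w_\theta(X,Z)$ be indexed by a ball of radius $O(1)$, and let $B=C(1+|g|+|Z|)^6$. Suppose that $|w_\theta|\le B$, $|w_\theta-w_{\theta'}|\le B\|X\|\|\theta-\theta'\|$ and $\mathbb Ew_\theta^4\le\tau^4$. Then w.o.p.*
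$$\sup_\theta\|(P_n-\mathbb E)[w_\theta XX^\top]\|=\tilde O(\tau\varepsilon+\varepsilon^2).$$

In particular, $\|W-\mathbb EW\|=\tilde O((1+\eta^2)\varepsilon)$ w.o.p. The next lemma is deterministic on the event (1).

**Lemma 2.** *Let $\mathcal L(\theta)=P(\theta)+\frac1n\sum_jf_j(X_j^\top\theta)$, and let $\mathcal L^{(i)}$ omit the $i$th term. Assume $\varepsilon\le C\kappa$ and the following.*

- *The $f_j''$ are bounded by $\tilde O(1)$ and are $\tilde O(1)$-Lipschitz.*
- *On some convex set, $\nabla^2P$ is $O(1)$-Lipschitz, and $\mathcal L$ and all $\mathcal L^{(i)}$ have Hessians $\preceq-c\kappa I$ and stationary points $\theta^\sharp$ and $\theta^{(i)}$.*
- *With $y_i=-[\nabla^2\mathcal L^{(i)}(\theta^{(i)})]^{-1}u$, we have $|f_i'(X_i^\top\theta^{(i)})|=\tilde O(\sqrt\kappa)$ and $|X_i^\top y_i|=\tilde O(1/\kappa)$ for all $i$.*

*Then $\|\theta^\sharp-\theta^{(i)}\|=\tilde O(\sqrt d/(n\sqrt\kappa))$, and*
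$$u^\top(\theta^\sharp-\theta^{(i)})=\frac1nf_i'(X_i^\top\theta^{(i)})\,X_i^\top y_i+\tilde O\Big(\frac{\sqrt\varepsilon}{n\sqrt\kappa}\Big).$$

### B.1 Middle-to-High SNR Regime

All bounds written with $\tilde O$ in this subsection hold w.o.p.

**Step 1: a clipped likelihood.** Let $\mathcal U_i=\{\xi:|\xi-\xi_i^*|\le1+|\xi_i^*|/2\}$. If $|\xi_i^*|\ge4+2|Z_i|$, then $|\xi Y_i|\ge Y_i^2/6$ for $\xi\in\mathcal U_i$. Otherwise $|Y_i|\le4+3|Z_i|$. Since $\psi'=y^2\operatorname{sech}^2(\xi y)-1$, in both cases
$$|\psi'(\xi,Y_i)|+|\psi''(\xi,Y_i)|\le C(1+|Z_i|)^3\qquad(\xi\in\mathcal U_i).$$

Let $f_i(\xi)=\log\cosh(\xi Y_i)-\xi^2/2$ on $\mathcal U_i$, and extend it to a $C^2$ function that is quadratic on each side of $\mathcal U_i$. Put $\mathcal L(\theta)=\frac1n\sum_if_i(X_i^\top\theta)$.

The expected Hessian of $\mathcal L$ equals $-J$ at $\theta^*$. It is $C\sqrt\kappa$-Lipschitz on $\|\theta-\theta^*\|\le\sqrt\kappa$: for $\eta\ge1$ use the last display, and for bounded $\eta$ use $|\psi''|\le2y^4|\xi|$. On this ball, Lemma 1 gives
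$$\|\nabla^2\mathcal L(\theta)+J\|\le C\sqrt\kappa\,\|\theta-\theta^*\|+\tilde O(\varepsilon).\tag{4}$$
Deleting one term changes the Hessian by $\tilde O(\varepsilon^2)$, so (4) also holds for each $\mathcal L^{(i)}$. When $\eta=O(1)$, the same argument proves (4) for $L$ itself.

**Step 2: the local maximizer.** Let $\theta^\sharp$ and $\theta^{(i)}$ maximize $\mathcal L$ and $\mathcal L^{(i)}$ over $\|\theta-\theta^*\|\le c\sqrt\kappa$, for a small constant $c$. By (4) and the bound on $S$, they are interior points within $\tilde O(\delta\sqrt\kappa)$ of $\theta^*$. Moreover,
$$\|\theta^\sharp-\theta^*-J^{-1}S\|=\tilde O(\delta)\,\sigma\sqrt d,\qquad\|y_i-J^{-1}u\|=\tilde O(\delta/\kappa).\tag{5}$$
Since $(\theta^{(i)},y_i)$ is independent of $X_i$,
$$|X_i^\top(\theta^{(i)}-\theta^*)|=\tilde O(\delta\sqrt\kappa),\qquad X_i^\top y_i=g_i/J_\parallel+\tilde O(\delta/\kappa).$$
Thus Lemma 2 applies, with $f_i'(X_i^\top\theta^{(i)})=\psi_{*i}+\tilde O(\delta\sqrt\kappa)$.

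Its first conclusion gives $|X_i^\top(\theta^\sharp-\theta^*)|\le1/2$ for all $i$. Hence $\nabla L(\theta^\sharp)=\nabla\mathcal L(\theta^\sharp)=0$. Its second conclusion gives
$$u^\top(\theta^\sharp-\theta^{(i)})=\frac{\psi_{*i}\,g_i}{nJ_\parallel}+\tilde O\Big(\frac{\sqrt\delta}{n\sqrt\kappa}\Big).$$
By Efron–Stein, $u^\top\theta^\sharp-S_1/J_\parallel$ has variance $\tilde O(\delta)\sigma^2$. With $m_n=\mathbb E\,u^\top\theta^\sharp=(1+o(1))\eta$, we obtain
$$u^\top\theta^\sharp=m_n+S_1/J_\parallel+o_P(\sigma).\tag{6}$$

**Step 3: EM converges to $\theta^\sharp$.** We have $\|\hat\Sigma^{-1/2}W\hat\Sigma^{-1/2}-\mathbb EW\|=\eta^2\tilde O(\delta)$. By the Davis–Kahan theorem, $\|\theta^0-\theta^*\|=\eta\tilde O(\delta)$ for one choice of sign. We may assume this sign because $M$ is odd.

Take any $\theta$ with $\|\theta-\theta^\sharp\|_{\hat\Sigma}\le\|\theta^0-\theta^\sharp\|_{\hat\Sigma}$, where $\|v\|_{\hat\Sigma}^2=v^\top\hat\Sigma v$. Then $\|\theta-\theta^*\|=\eta\tilde O(\delta)$, and
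$$M(\theta)-\theta^\sharp=\hat\Sigma^{-1}D(\theta-\theta^\sharp),\qquad D=\frac1n\sum_is_iX_iX_i^\top.$$
Here $s_i\ge0$ is the secant slope of $\xi\mapsto Y_i\tanh(\xi Y_i)$ between $X_i^\top\theta^\sharp$ and $X_i^\top\theta$.

Let $\mathcal B=\{i:X_i^\top\theta\notin\mathcal U_i\}$. For $i\in\mathcal B$ the two points are at least $(1+|\xi_i^*|)/2$ apart, so $s_i\le4(1+|Z_i|)$. For $i\notin\mathcal B$, the slope $s_i$ is an average of $1+f_i''$. Thus all $s_i$ are $\tilde O(1)$.

*Case $\eta\le\delta^{-1/2}$.* Here $\|\theta-\theta^*\|^2=\kappa\tilde O(\delta)$, so $|\mathcal B|\le2n\|\theta-\theta^*\|^2=n\kappa\tilde O(\delta)$. Use (1) for the terms in $\mathcal B$. For the rest, use (4) and $1+f_i''\ge0$. This gives $D\preceq\hat\Sigma-J+o(\kappa)I$.

*Case $\eta>\delta^{-1/2}$.* Add to $\mathcal B$ the indices with $|g_i|\le\delta^{1/4}$, of which there are at most $2n\delta^{1/4}$ w.o.p. Every other member of $\mathcal B$ has $|X_i^\top(\theta-\theta^*)|\ge\eta\delta^{1/4}/2$, so these number $n\tilde O(\delta^{3/2})$. Outside the enlarged set, $|\xi_i^*|\ge\delta^{-1/4}\ge4+2\ell$, and so $s_i\le Y_i^2\operatorname{sech}^2(Y_i^2/6)=o(1)$. By (1), $\|D\|=o(1)$.

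In both cases $0\preceq D\preceq(1-c\kappa)\hat\Sigma$. Thus $M$ contracts toward $\theta^\sharp$ in $\|\cdot\|_{\hat\Sigma}$, and $\|\theta^t-\theta^\sharp\|\le1/n$ for all $t\ge t(\eta)$.

**Step 4: conclusion.** If $d$ is bounded, (5) gives $\hat\theta-\theta^*=J^{-1}S+o_P(\sigma)$, which proves part (a).

Now let $d\to\infty$. Given all $(g_i,Z_i)$, the vector $\Pi S$ is Gaussian with covariance $n^{-1}P_n[\psi_*^2]\,\Pi$. So (5) gives $\rho^2=(1+o_P(1))d/(nJ_\perp)$. Together with (6) and $x\to0$, this proves (3).

### B.2 Low SNR Regime: Reduction to a Quartic

Let $Q(\theta)=\frac12\theta^\top W\theta-\frac34\|\theta\|^4$. Let $\omega_1\ge\omega_2$ be the top eigenvalues of $W$, and $v_1$ a top unit eigenvector with $u^\top v_1\ge0$. Then $Q$ is maximized at $\pm\theta^Q$, where $\theta^Q=\sqrt{(\omega_1)_+/3}\,v_1$. For $\omega_1>0$,
$$\max Q-Q(\theta)=\tfrac34(\|\theta\|^2-\omega_1/3)^2+\tfrac12\theta^\top(\omega_1I-W)\theta.\tag{7}$$
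For $\omega_1\le0$, the left side is at least $|\omega_1|\|\theta\|^2/2$. In either case,
$$\max Q-Q(\theta)\ge c\min\{|\omega_1|,\omega_1-\omega_2\}\min_\pm\|\theta\pm\theta^Q\|^2.\tag{8}$$

Fix a deterministic $r$ with $r^2=\tilde O(\varepsilon)$ such that $r^2\ge100(\|W\|+\eta^2+\varepsilon)$ w.o.p. Call $\theta$ a *near-maximizer* if $\|\theta\|\le r/2$ and $Q(\theta)\ge\max Q-\varepsilon^{5/2}$.

**Lemma 3.** *If $\eta\le1$, then w.o.p., simultaneously for all $R\le1$,*
$$\sup_{\|\theta\|\le R}\|\nabla^2(L-Q)(\theta)\|\le e(R):=C(R^2+\eta^2)R^2+\tilde O(R^2\varepsilon+\varepsilon^2).$$
*In the low SNR regime, w.o.p. every EM iterate is a near-maximizer.*

**Lemma 4.** *In the low SNR regime with $d\le n^{1/100}$, there is a coupling such that*
$$\|W-W^G\|+\big|\zeta-\eta^2-\sqrt{2/n}\,N_\zeta\big|=O_P(d^2n^{-9/14}).$$
*Under it, all near-maximizers are within $o_P(n^{-0.3})$ of $\pm\theta^G$.*

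Lemmas 3 and 4 prove part (c). For the other parts, let $G=(W-\zeta I)/s$. Define $z(\lambda)=\lambda+1/\lambda$ for $\lambda\ge1$, and $z(\lambda)=2$ for $\lambda\le1$. Let $\varrho$ be the semicircle law on $[-2,2]$. For $z>2$, its Stieltjes transform $h(z)=\int(z-t)^{-1}\varrho(dt)$ satisfies $z=h+1/h$.

**Lemma 5.** *In the low SNR regime with $d\to\infty$, for every fixed $\tau\ge0$,*
$$\|G-\lambda uu^\top\|=2+o_P(1),\qquad\lambda_{\max}(G+\tau uu^\top)=z(\lambda+\tau)+o_P(1),\qquad\zeta/s=\lambda/2+o_P(1).$$
*If $d>n^{1/100}$, these errors are $o(1)$ w.o.p. The empirical spectral distribution of $G$ converges to $\varrho$ in probability.*

### B.3 Low SNR Regime: Above the Threshold

**Bounded dimension.** Here $\lambda\to\infty$, so $\|W^G-\mathbb EW\|=o_P(\eta^2)$. First-order perturbation of the top eigenpair gives, up to sign,
$$\theta^G-\theta^*=(2\eta^2I+4\theta^*\theta^{*\top})^{-1}(W^G-\mathbb EW)\theta^*+o_P(\sigma).$$
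The inverted matrix is $J+o(\eta^2)$. Since $\psi_*/\eta\to(Z^2-1)g$, we have $(W-\mathbb EW)\theta^*=S+o_P(\eta/\sqrt n)$. Lemma 4 now gives $\hat\theta-\theta^*=J^{-1}S+o_P(\sigma)$, which proves part (a). From here on, $d\to\infty$.

**Step 1: from EM to the eigenvector.** If $d\le n^{1/100}$, then $n^{-0.3}=o(\sigma)$. By Lemma 4 we may replace $(W,\zeta,\hat\theta)$ by their Gaussian counterparts, and we do so.

Suppose instead that $d>n^{1/100}$. By Lemma 5, w.o.p. $\omega_1\asymp\omega_1-\omega_2\asymp\eta^2$. Also $\lambda(u^\top v_1)^2\ge z(\lambda)-2-o(1)$, so $u^\top\theta^Q\ge c\eta$. Since
$$-\nabla^2Q(\theta^Q)=\omega_1I-W+2\omega_1v_1v_1^\top,$$
we have $\nabla^2Q\preceq-c\eta^2I$ on a ball of radius $c'\eta$ about $\theta^Q$.

Both $L$ and $Q$ have the form in Lemma 2. For $Q$, take $f_i(\xi)=(Y_i^2-1)\xi^2/2$ and $P(\theta)=-\frac34\|\theta\|^4$. Maximize each of $L,Q,L^{(i)},Q^{(i)}$ over the fixed set $\{\|\theta\|\le r,\ u^\top\theta\ge0\}$, and call the maximizer of $L$ again $\theta^\sharp$.

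Each of these functions differs from $Q$ by a function that vanishes to first order at zero and has Hessian $\tilde O(\varepsilon^2)$. The difference is therefore $\tilde O(\varepsilon^3)$. By (8), all the maximizers are interior and within $\tilde O(\varepsilon)$ of $\theta^Q$. The Hessians at these points agree up to $\tilde O(\varepsilon^{3/2})$.

The leave-one-out quantities are independent of $X_i$, so Lemma 2 applies to both $L$ and $Q$. Compare the two influence formulas.

- Since $\psi(\xi,y)=(y^2-1)\xi+O(y^4|\xi|^3)$, the two values of $f_i'(X_i^\top\theta^{(i)})$ differ by $\tilde O(\eta\sqrt\varepsilon)$.
- The two values of $X_i^\top y_i$ differ by $\tilde O(\sqrt\varepsilon/\eta^2)$.

Efron–Stein gives $\operatorname{Var}[u^\top(\theta^\sharp-\theta^Q)]=\tilde O(\varepsilon)\sigma^2$.

By (8), every near-maximizer is within $O(\varepsilon^{3/4})=o(\eta)$ of $\pm\theta^\sharp$. There $0\preceq\hat\Sigma+\nabla^2L\preceq(1-c\eta^2)\hat\Sigma$, so EM contracts as in Section B.1. For $t\ge t(\eta)$, we conclude that
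$$m=u^\top\theta^Q+\beta_n+o_P(\sigma),\qquad\rho=\|\Pi\theta^Q\|+O_P(\varepsilon^{3/4}),\tag{9}$$
where $\beta_n=O(\varepsilon^{3/4})$ is deterministic. Note that $\varepsilon^{3/4}=o(\eta x)$.

**Step 2: the eigenvector.** In a basis beginning with $u$, write $G$ in blocks $G_{11}$, $b$ and $G_\perp$. By the ordinary central limit theorem,
$$\big(\sqrt{n/2}\,(\zeta-\eta^2),\ \sqrt{d/2}\,(G_{11}-\lambda),\ \sqrt n\,S_1/\eta\big)\Rightarrow\big(N_\zeta,\ N_0,\ \sqrt2N_\zeta+2N_0\big),\tag{10}$$
with $N_\zeta,N_0$ independent standard normals.

**Lemma 6.** *There are deterministic finite measures $\varrho_n\Rightarrow\varrho$ with the following property. If smooth functions $\varphi_n$ with a common compact support converge to $\varphi$ with all derivatives, then*
$$\sqrt d\,\Big(b^\top\varphi_n(G_\perp)b-\int\varphi_n\,d\varrho_n\Big)\Rightarrow\mathcal N\Big(0,\ 2\int\varphi^2d\varrho\Big).$$
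*The convergence is joint with (10), and the limit is independent of $(N_\zeta,N_0)$.*

Let $F(z)=b^\top(zI-G_\perp)^{-1}b$ and $\hat z=\lambda_{\max}(G)$. The eigenvalue equation gives
$$\hat z=G_{11}+F(\hat z),\qquad(u^\top\theta^Q)^2=\frac{\zeta+s\hat z}{3(1-F'(\hat z))},\qquad\frac{\|\Pi\theta^Q\|^2}{(u^\top\theta^Q)^2}=-F'(\hat z).\tag{11}$$

Choose a smooth, compactly supported $\chi$ that equals one near $[-2,2]$ and is supported strictly below $\liminf z(\lambda)$. Put $\varphi_z(t)=\chi(t)/(z-t)$ and $F_n(z)=\int\varphi_z\,d\varrho_n$. To the right of the support of $\chi$, $F_n\to h$ with all derivatives. Hence $z_n=\lambda+F_n(z_n)$ has a solution $z_n=z(\lambda)+o(1)$. Define
$$\bar m_n^2=\frac{\eta^2+sz_n}{3(1-F_n'(z_n))}.$$

First suppose $\lambda\to\lambda_0<\infty$. Write $h_0=1/\lambda_0$, and identify $x$ with its limit $h_0^2$. At $z(\lambda_0)$,
$$h=h_0,\qquad h'=-\frac x{1-x},\qquad h''=\frac{2h_0^3}{(1-x)^3}.$$
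Thus $\bar m_n^2/\eta^2\to(1-x)(1+2x/3)$, and $-F'(\hat z)\to x/(1-x)$ in probability.

We have $(z-t)^{-1}=\sum_{j\ge1}h(z)^jp_{j-1}(t)$, where the Chebyshev polynomials $p_j$ are orthonormal for $\varrho$. Let $N_1,N_2,\dots$ be further independent standard normals, and set
$$\Xi=\sqrt2\sum_{j\ge0}h_0^jN_j,\qquad\Xi'=\sqrt2\sum_{j\ge1}jh_0^{j-1}N_j.$$
Lemma 6 and (10) give, jointly,
$$\sqrt d\,\big(G_{11}-\lambda+(F-F_n)(z_n)\big)\Rightarrow\Xi,\qquad\sqrt d\,(F'-F_n')(z_n)\Rightarrow h'\Xi'.$$
By the mean value theorem and (11),
$$\sqrt d\,(\hat z-z_n)\Rightarrow(1-x)\Xi,\qquad\sqrt d\,\big(F'(\hat z)-F_n'(z_n)\big)\Rightarrow h'\Xi'+h''(1-x)\Xi.$$
Taking logarithms in the middle formula of (11),
$$\lambda\sqrt d\,\log\frac{(u^\top\theta^Q)^2}{\bar m_n^2}\Rightarrow\mathcal Z:=\frac{2(N_\zeta+(1-x)\Xi)}{3+2x}+\frac{2x\,\Xi}{1-x}-h_0\Xi'.\tag{12}$$
Summing the series,
$$\operatorname{Var}\Xi=\frac2{1-x},\qquad\operatorname{Cov}(\Xi,\Xi')=\frac{2h_0}{(1-x)^2},\qquad\operatorname{Var}\Xi'=\frac{2(1+x)}{(1-x)^3}.$$
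Therefore
$$\operatorname{Var}\mathcal Z=\frac4{(3+2x)^2}+\frac{2(2-x+4x^2)^2}{(3+2x)^2(1-x)^3}+\frac{2x}{(1-x)^3}=\frac43\,\nu(x).$$

If instead $\lambda\to\infty$, apply Lemma 6 to $\lambda\varphi_{z_n}\to\chi$ and to $\lambda^2\partial_z\varphi_{z_n}\to-\chi$. At $z_n$ this gives $F-F_n=O_P(\lambda^{-1}d^{-1/2})$ and $F'-F_n'=O_P(\lambda^{-2}d^{-1/2})$, while $F''=O_P(\lambda^{-3})$ nearby. So (12) holds with $x=h_0=0$. We also have $F_n(z_n)\sim1/\lambda$, $-F_n'(z_n)\sim x$ and $-F'(\hat z)=(1+o_P(1))x$. Hence
$$\bar m_n=\eta\big(1-(\tfrac16+o(1))x\big).\tag{13}$$

In both cases, put $m_n=\bar m_n+\beta_n$. Use $\lambda\sqrt d=\eta^2\sqrt{2n}$, $J_\parallel\sim6\eta^2$ and $\eta^2x\sim d/(nJ_\perp)$. Then (9), (11) and (12) give (3). This completes part (a).

For later use we record a consequence of (6), (10), (12) and the bounded-dimension expansion. Whenever $\lambda\to\infty$,
$$m=\mu(\eta)+S_1/J_\parallel+o_P(\sigma).\tag{14}$$
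Also, in the setting of part (a), all iterates with $t\ge t(\eta)$ agree up to sign and a uniform error $o_P(\sigma)$.

### B.4 Low SNR Regime: Below the Threshold

We use only that $\hat\theta$ is a near-maximizer with probability tending to one, and that its law is symmetric and orthogonally equivariant. Put $v=\hat\theta/\|\hat\theta\|$. By (7) and Lemma 5,
$$\|\hat\theta\|^2=(1+o_P(1))\,s(4+\lambda)/6,\qquad v^\top Gv=2+o_P(1).$$
For $\lambda_0\le1$ and $\tau>0$, Lemma 5 gives
$$\tau(u^\top v)^2\le z(1+\tau)-2+o_P(1)\le\tau^2+o_P(1).$$
Hence $u^\top v\to0$ in probability, and (2) proves the claim for $a\perp u$.

It remains to show, for $\lambda_0<1$, that
$$\sqrt d\,|u^\top v|\Rightarrow|N|/(1-\lambda_0),\qquad N\sim\mathcal N(0,1).\tag{15}$$
For $\eta=0$ this follows from symmetry, so let $\eta>0$.

**Step 1: the posterior.** Draw $\vartheta\sim\mathcal N(0,I_d)$, and generate the data with parameter $\eta\vartheta/\sqrt d$. Its norm is $(1+o_P(1))\eta$, so Lemmas 3 and 5 and the estimates above remain valid in probability. Below, $o(1)$ terms are understood on events of probability tending to one.

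The posterior density is proportional to $\exp(-\|\vartheta\|^2/2+nL(\eta\vartheta/\sqrt d))$, and
$$nQ(\eta\vartheta/\sqrt d)=\frac\lambda{2s}\vartheta^\top W\vartheta-\frac{3\lambda^2}{8d}\|\vartheta\|^4.$$
By Lemma 3, the remainder $n(L-Q)(\eta\vartheta/\sqrt d)$ has Hessian $o(1)$ on $\|\vartheta\|\le3\sqrt d$. It is even and vanishes to first order at zero. Multiply it by a fixed smooth function of $\|\vartheta\|/\sqrt d$ that equals one on $[0,2]$ and zero beyond $3$. The result $U$ is even and has Hessian $o(1)$ everywhere.

For $q$ near $1$, define
$$A_q=I-\frac\lambda sW+\frac32\lambda^2qI=\Big(1+\lambda^2+\frac32\lambda^2(q-1)+o(1)\Big)I-\lambda G,$$
and let $\pi_q\propto\exp(-\vartheta^\top A_q\vartheta/2+U(\vartheta))$. Since $\lambda_0<1$, we have $cI\preceq A_q\preceq CI$. So $\pi_q$ is symmetric and uniformly log-concave, with Poincaré constant $O(1)$.

The Brascamp–Lieb and Cramér–Rao inequalities bound the covariance of $\pi_1$ above and below by $(A_1\mp o(1)I)^{-1}$. Consequently,
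$$\frac1d\mathbb E_{\pi_1}\|\vartheta\|^2=\int\frac{\varrho(dt)}{1+\lambda_0^2-\lambda_0t}+o(1)=1+o(1).$$
The function $q\mapsto\mathbb E_{\pi_q}\|\vartheta\|^2$ is continuous and non-increasing. Hence there is a data-dependent $q=1+o(1)$ with $\mathbb E_{\pi_q}\|\vartheta\|^2=qd$.

Put $T_2=(\|\vartheta\|^2-qd)/\sqrt d$. On $\|\vartheta\|\le2\sqrt d$, the posterior is proportional to $e^{-3\lambda^2T_2^2/8}\pi_q$. The Poincaré inequality gives $\mathbb E_{\pi_q}T_2^2=O(1)$, so the normalizing constant of this tilt is bounded below.

The tilted measure gives the ball mass $1-o(1)$, by Chebyshev's inequality. So does the posterior, since its expected mass is the prior mass. The two measures are therefore $o(1)$ apart in total variation.

**Step 2: Stein's method.** Given the data and the initialization, $v$ is fixed. Put $T_1=v^\top\vartheta$ and $w=A_q^{-1}v$. The spectral measure of $G$ at $v$ concentrates at $2$, so $w^\top v\to\sigma_0^2:=(1-\lambda_0)^{-2}$.

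Let $\Phi$ and $\Psi$ be bounded functions with bounded derivatives. Integrating by parts in the direction $w$,
$$\mathbb E_{\pi_q}\big[(T_1\Phi(T_1)-w^\top v\,\Phi'(T_1))\Psi(T_2)\big]=\mathbb E_{\pi_q}\Big[\Phi(T_1)\Big(\Psi(T_2)\,w^\top\nabla U+\Psi'(T_2)\frac{2w^\top\vartheta}{\sqrt d}\Big)\Big].$$
Both $w^\top\nabla U$ and $w^\top\vartheta/\sqrt d$ are odd and $o(1)$-Lipschitz. By the Poincaré inequality, the right side is $o(1)$.

Let $\phi$ be even, bounded and Lipschitz. Take $\Phi$ to be the bounded solution of Stein's equation $t\Phi(t)-\sigma_0^2\Phi'(t)=\phi(t)-\mathbb E\phi(\sigma_0N)$. Let $T_0=(\|\vartheta\|^2-d)/\sqrt d$, which given the data is a translate of $T_2$. Let $\phi_0\ge0$ be a nonzero smooth function supported in $[-\tau,\tau]$, and take $\Psi(T_2)=\phi_0(T_0)e^{-3\lambda^2T_2^2/8}$. Using Step 1 and averaging over the data,
$$\mathbb E\big[(\phi(v^\top\vartheta)-\mathbb E\phi(\sigma_0N))\,\phi_0(T_0)\big]\to0.\tag{16}$$

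**Step 3: removing the prior.** By equivariance, given $T_0$, the variable $|v^\top\vartheta|/\|\vartheta\|$ has the law of $|u^\top v|$ at the SNR $\eta'$ defined by $\eta'^2=\eta^2(1+T_0/\sqrt d)$.

The Fisher information for the SNR is $J_\parallel\le C\eta^2$. For $|T_0|\le\tau$, the Hellinger distance between the sample laws at $\eta u$ and $\eta'u$ is therefore at most $C\sqrt n\,|\eta'^2-\eta^2|\le C\tau$. On the same event, $\|\vartheta\|/\sqrt d\to1$ uniformly. Since $\mathbb E\phi_0(T_0)$ has a positive limit, (16) gives, for compactly supported $\phi$,
$$\limsup\big|\mathbb E_{\theta^*}\phi(\sqrt d\,u^\top v)-\mathbb E\phi(\sigma_0N)\big|\le C\tau\|\phi\|_\infty.$$
Letting $\tau\to0$ proves (15). With (2), this proves part (b). ∎

## Appendix C. Random Initialization: Proof of Theorem 2

**Convergence.** Since $L(\theta)+\theta^\top\hat\Sigma\theta/2$ is convex,
$$L(M(\theta))\ge L(\theta)+\tfrac12\|M(\theta)-\theta\|_{\hat\Sigma}^2.\tag{17}$$
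Also $\|M(\theta)\|^2_{\hat\Sigma}\le P_nY^2$, so the iterates are bounded. A bounded gradient ascent sequence for an analytic function converges if it has the sufficient increase property (17) [1, Theorem 3.2].

For a $C^1$ map with everywhere nonsingular Jacobian, almost no initial point converges to a fixed point where the Jacobian has an eigenvalue of modulus above one [16, Theorem 2]. Almost surely,
$$\nabla M(\theta)=\hat\Sigma^{-1}P_n[Y^2\operatorname{sech}^2(YX^\top\theta)XX^\top]$$
is nonsingular for all $\theta$. Hence $\nabla L(\theta^\infty)=0$ and $\nabla^2L(\theta^\infty)\preceq0$ almost surely.

**The population landscape.** Let $\bar L=\mathbb EL$. We claim that $\nabla\bar L(\theta)=0$ and $u^\top\nabla^2\bar L(\theta)u\le0$ imply $\theta=\pm\theta^*$. This landscape is described in [14]; we include a short proof.

With $\xi=X^\top\theta$, Stein's lemma gives $\nabla\bar L(\theta)=\alpha_1\theta^*+(\alpha_2-1)\theta$, where
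$$\alpha_1=\mathbb E[\tanh(Y\xi)+Y\xi\operatorname{sech}^2(Y\xi)],\qquad\alpha_2=\mathbb E[Y^2\operatorname{sech}^2(Y\xi)].$$
If $\eta=0$, then $\alpha_2<1$ for all $\theta\ne0$, and the claim follows. Let $\eta>0$.

- At $\theta=0$, the curvature along $u$ is $3\eta^2>0$.
- On the ray $\theta=cu$ with $c>0$, the map $c\mapsto\mathbb E[gY\tanh(cgY)]$ is strictly concave and vanishes at zero. Its only positive fixed point is $\eta$.
- If $\theta$ is not parallel to $u$, then $\alpha_1=0$ and $\alpha_2=1$. The integrand of $\alpha_1$ is an odd function of $Y\xi$, positive when $Y\xi>0$. So $\alpha_1$ has the sign of the Gaussian covariance $\theta^\top\theta^*$. Thus $\theta\perp u$, and $\xi$ is independent of $(g,Y)$.

In the last case, the curvature along $u$ is $\mathbb E[(g^2-1)Y^2\operatorname{sech}^2(Y\xi)]$. Both $\mathbb E[g^2-1\mid Y=y]$ and $\mathbb E[y^2\operatorname{sech}^2(y\xi)]$ increase strictly with $|y|$; for the second, substitute $y\xi$ as the variable of integration. The first has mean zero, so the curvature is positive. This proves the claim.

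**The sample limit.** By Lemma 1, the gradients and Hessians of $L$ and $\bar L$ agree up to $o(1)$ on bounded sets. The two population conditions depend continuously on $(\eta,u^\top\theta,\|\Pi\theta\|)$, and not on $d$. By compactness, $\min_\pm\|\theta^\infty\pm\theta^*\|=o_P(1)$.

When $\eta\to0$ we need a finer bound. Write $\theta=\theta^\infty$, $R=\|\theta\|=o_P(1)$ and $e=e(R)$. Lemma 3 gives
$$\|(W-3R^2I)\theta\|\le eR,\qquad W-3R^2I-6\theta\theta^\top\preceq eI.$$
The first inequality implies $R^2\le\|W\|+\tilde O(\varepsilon^2)$ and $Q(\theta)\ge\frac34R^4-eR^2/2$. Testing both inequalities against $v_1$ gives
$$|\omega_1-3R^2|\,|v_1^\top\theta|\le eR,\qquad\omega_1-3R^2\le6(v_1^\top\theta)^2+e.$$
Hence $\omega_1-3R^2\le e_*:=2e+(12e^2R^2)^{1/3}$. Since $\max Q=(\omega_1)_+^2/12$,
$$\max Q-Q(\theta)\le e_*(R^2+e_*).$$

In the low SNR regime this is $\tilde O(\varepsilon^{8/3})$. So $\theta^\infty$ is a stationary near-maximizer, and Sections B.2–B.4 apply to it.

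In the middle SNR regime with $\eta\to0$, the bound is $o_P(\eta^4)$. By (8), $\theta^\infty$ is within $o_P(\eta)$ of $\pm\theta^*$. We already know this when $\eta$ is bounded away from zero. By (4), $L$ is strictly concave on a ball of radius $c\eta$ about $\theta^*$. Hence $\theta^\infty=\pm\theta^\sharp$ with probability tending to one. ∎

## Appendix D. Deferred Lemmas

### D.1 Proof of Lemma 2

Let $\bar H_i$ be the average of $-\nabla^2\mathcal L$ on the segment from $\theta^{(i)}$ to $\theta^\sharp$. Stationarity gives
$$\theta^\sharp-\theta^{(i)}=n^{-1}f_i'(X_i^\top\theta^{(i)})\,\bar H_i^{-1}X_i,\tag{18}$$
which proves the norm bound.

Let $H=-\nabla^2\mathcal L(\theta^\sharp)$, $y=H^{-1}u$ and $N=\max\{\|y\|,\max_j|X_j^\top y|\}$. For any scalars $c_j$, we have $\|n^{-1}\sum_jc_jX_j\|^2\le\|\hat\Sigma\|\,n^{-1}\sum_jc_j^2$. For $\theta$ on the segment, it follows that
$$\|(\nabla^2\mathcal L(\theta)+H)y\|\le\tilde O(1)\|\theta-\theta^\sharp\|N.$$
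Deleting the $i$th term changes this vector by $\tilde O(\sqrt d/n)N$.

Let $H'$ be either $\bar H_i$ or $-\nabla^2\mathcal L^{(i)}(\theta^{(i)})$. From $H'^{-1}u-y=H'^{-1}(H-H')y$ we get
$$|X_i^\top(H'^{-1}u-y)|\le\tilde O(\varepsilon^2\kappa^{-3/2})N=\tilde O(\sqrt\varepsilon)N.$$
The second choice of $H'$ gives $N\le\tilde O(1/\kappa)+N/2$, so $N=\tilde O(1/\kappa)$. Comparing the two choices gives $X_i^\top\bar H_i^{-1}u=X_i^\top y_i+\tilde O(\sqrt\varepsilon/\kappa)$. Substitute this into (18). ∎

### D.2 Proof of Lemma 3

We have $\nabla^2L(\theta)=W-P_n[Y^2\tanh^2(YX^\top\theta)XX^\top]$. For $\|\theta\|\le R$, the last average has expectation
$$3\|\theta\|^2I+6\theta\theta^\top+O(R^4+\eta^2R^2).$$
Apply Lemma 1 with $\tau=CR^2$ at dyadic radii in $[1/n,1]$. This proves the first claim.

In the low SNR regime, it follows that $|L-Q|=\tilde O(\varepsilon^3)$ on the ball of radius $r$. The objective defining $\theta^0$ is also within $\tilde O(\varepsilon^3)$ of $Q$ there. Both $\|\theta^0\|^2$ and $\|\theta^Q\|^2$ are at most $\|W\|$. By (17),
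$$L(\theta^t)\ge L(\theta^0)\ge\max Q-\tilde O(\varepsilon^3)\qquad\text{for all }t.$$
On the annulus $r/2\le\|\theta\|\le r$ we have $Q\le-r^4/25$, so no iterate lies there. Inside the ball, an EM step has length $\tilde O(\varepsilon)r<r/2$, so no step crosses the annulus. Hence every iterate is a near-maximizer. ∎

### D.3 Proof of Lemma 4

We use Yurinskii's coupling [21, Chapter 10]. Consider a sum of independent centered vectors in $\mathbb R^p$ whose third absolute moments add up to $\beta$. It can be coupled within distance $3\tau$ of a Gaussian vector with the same covariance, except with probability $CB(1+|\log B|/p)$, where $B=\beta p\tau^{-3}$.

Apply this to $n^{-1/2}\sum_i(Z_i^2-1)(1,X_iX_i^\top)$, which has the covariance of $\sqrt2\,(N_\zeta,\Gamma+N_\zeta I)$. Here $p\le2d^2$ and $\beta\le Cd^3/\sqrt n$, so $\tau=d^2n^{-1/7}$ gives $B\to0$. Replacing $Z^2$ by $Y^2$ and recentering changes the sum by $O_P(\eta d)=o_P(\tau)$. This proves the first claim.

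Next we bound the gap in (8) for $W^G$. The independent shift $N_\zeta$ gives $1/|\omega_1|=O_P(\sqrt n)$. Let $(\omega',v')$ be the top eigenpair of $W^G$ compressed to $u^\perp$. Interlacing and the $2\times2$ compression to $\operatorname{span}(u,v')$ give
$$\omega_1-\omega_2\ge\omega_1-\omega'\ge\frac{(u^\top W^Gv')^2}{2\|W^G\|}.$$
Since $u^\top W^Gv'\sim\mathcal N(0,2/n)$, the inverse gap is $O_P(nr^2)$.

A near-maximizer of $Q$ falls short of the maximum of the quartic built from $W^G$ by at most $\varepsilon^{5/2}+r^2\|W-W^G\|$. By (8), its squared distance to $\pm\theta^G$ is $O_P(d^{7/4}n^{-3/4}+d^3n^{-9/14})$, up to logarithmic factors. This is $o_P(n^{-0.6})$. ∎

### D.4 Proof of Lemma 6

In the Gaussian case, $b\sim\mathcal N(0,I/d)$ is independent of $(G_\perp,G_{11},\zeta)$. The Gaussian Poincaré inequality shows that $d^{-1}\operatorname{tr}\varphi_n(G_\perp)$ has variance $O(d^{-2})$. The claim follows from Lyapunov's theorem, conditionally on $G_\perp$.

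Now let $d>n^{1/100}$ and $\varsigma_i=\operatorname{sign}g_i$. Let $\mathcal F$ be generated by all $(|g_i|,\varsigma_iZ_i,\Pi X_i)$. Then $G_\perp$, $G_{11}$ and $\zeta$ are $\mathcal F$-measurable, and the $\varsigma_i$ are independent uniform signs given $\mathcal F$. Moreover,
$$b=\sum_i\varsigma_ic_i,\qquad c_i=\frac{(Y_i^2-1)|g_i|\,\Pi X_i}{ns}.$$
W.o.p., $\|c_i\|^2=\tilde O(1/n)$, and Lemma 1 shows that $\Omega=\sum_ic_ic_i^\top$ satisfies $\|d\,\Omega-\Pi\|=o(1)$.

The matrix with entries $c_i^\top\varphi_n(G_\perp)c_j$ has operator norm $O(1/d)$. Its squared Frobenius norm is $d^{-1}(\int\varphi^2d\varrho+o_P(1))$, to which the diagonal contributes $\tilde O(1/n)=o(1/d)$.

By [10], a quadratic form in independent signs with zero diagonal is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero. This gives the stated limit conditionally on $\mathcal F$, with the random center $\operatorname{tr}[\varphi_n(G_\perp)\Omega]$. The case $\int\varphi^2d\varrho=0$ follows from Chebyshev's inequality.

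Define $\varrho_n$ by $\int\varphi\,d\varrho_n=\mathbb E\operatorname{tr}[\varphi(G_\perp)\Omega]$. Then $\varrho_n\Rightarrow\varrho$ by Lemma 5. It remains to show that the random center has variance $o(1/d)$.

Observation $i$ contributes $c_ic_i^\top$ to $\Omega$. To $G_\perp$ it contributes
$$E_i=\frac{(Y_i^2-1)\,\Pi(X_iX_i^\top-I)\Pi}{ns},\qquad\|E_i\|_F^2=\tilde O(d/n).$$
By Fourier inversion and Duhamel's formula, the derivative of the matrix function $\varphi_n$ is bounded in Frobenius norm, and the second-order remainder has nuclear norm $O(\|E_i\|_F^2)$. Deleting observation $i$ therefore changes the center by
$$\operatorname{tr}(E_iB_i)+\tilde O(1/n),$$
where $B_i$ is independent of that observation and $\|B_i\|_F=O(d^{-1/2})$. The Hanson–Wright inequality gives $\operatorname{tr}(E_iB_i)=\tilde O(1/(d\sqrt n))$. By Efron–Stein, the variance is $\tilde O(d^{-2}+n^{-1})=o(1/d)$. ∎

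## Appendix E. Concentration of Measure

### E.1 Proof of Lemma 1

Truncate $w_\theta$ to the event $|g|,|Z|\le\ell$. W.o.p. this changes no sample term, and it changes expectations by less than any power of $n$. For a unit vector $v$ and $p\ge2$, the Cauchy–Schwarz inequality gives
$$\mathbb E|w_\theta(X^\top v)^2|^p\le C\,p!\,\tau^2(C\ell^6)^{p-2}.$$
By Bernstein's inequality, the deviation is $O(\tau\varepsilon\ell+\varepsilon^2\ell^8)$, except with probability $2e^{-d\ell^2}$. Take a union bound over a $1/4$-net for $v$ and an $n^{-4}$-net for $\theta$, which together have size $e^{O(d\ell)}$. The Lipschitz bound extends the estimate to all $\theta$. ∎

### E.2 Proof of Lemma 5

The bound on $\zeta$ is a chi-square tail bound. For $\lambda uu^\top+\Gamma/\sqrt d$ in place of $G$, the other statements are classical [4]. By Gaussian concentration, the two eigenvalue estimates for this matrix hold w.o.p. when $d>n^{1/100}$. For $d\le n^{1/100}$, Lemma 4 transfers the statements to $G$.

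Let $d>n^{1/100}$ and $G_0=P_n[(Z^2-1)(XX^\top-I)]/s$. Lemma 1 and Hoeffding's inequality, applied to the weight $(Y^2-Z^2)/\eta$, give $\|G-\lambda uu^\top-G_0\|=\tilde O(\eta)=o(1)$. The matrix $G_0$ has the same covariance as $\Gamma/\sqrt d$.

We use the spectrum universality theorem of [6, Section 2.2.1]. Let $H$ be a deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of norm at most $R$. Put
$$\sigma_1^2=\|\mathbb E(H-\mathbb EH)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(H-\mathbb EH)w\rangle|^2.$$
Except with probability $de^{-p}$, the spectrum of $H$ is within Hausdorff distance
$$C\big(\sigma_*p^{1/2}+R^{1/3}\sigma_1^{2/3}p^{2/3}+Rp\big)$$
of the spectrum of the Gaussian matrix with the same mean and covariance.

Truncate the summands of $G_0$ to $|Z|\le\ell$ and $\|X\|^2\le d\ell^2$, and recenter them. This changes the covariance, and w.o.p. the matrix itself, by less than any power of $n$. We then have $R=\tilde O(\varepsilon)$, $\sigma_1=O(1)$ and $\sigma_*=O(d^{-1/2})$. With $p=\ell^2$, the Hausdorff distance is $o(1)$. This proves the eigenvalue estimates, for a spike of any deterministic size added to $G_0$.

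Finally, fix $z>2$. The top eigenvalue $z'$ of $G_0+uu^\top/h(z)$ converges to $z$ and satisfies $u^\top(z'I-G_0)^{-1}u=h(z)$. Hence $u^\top(zI-G_0)^{-1}u\to h(z)$ in probability. The law of $G_0$ is orthogonally invariant, so the same holds for $d^{-1}\operatorname{tr}(zI-G_0)^{-1}$. This gives the semicircle law for $G_0$, and hence for $G$. ∎

## Appendix F. Proofs of the Results on Inference

### F.1 Proof of Theorem 3

Let $\beta=\varepsilon^2\eta(1-J_\parallel)/(J_\parallel J_\perp)$. For bounded $\eta$, the quantity $1-J_\parallel=\mathbb E[g^2Y^2\operatorname{sech}^2(Y\xi^*)]$ is bounded below. Hence
$$\beta/\sigma\asymp d/(\eta^2\sqrt n).$$

If $d$ is bounded, then $\beta=o(\sigma)$, and the expansion follows from $\hat\theta-\theta^*=J^{-1}S+o_P(\sigma)$. If $d\to\infty$ in the low SNR regime, it follows from (9) and (13), because $\beta\sim\eta x/6$.

In the remaining case, put $\Delta=\theta^\sharp-\theta^*$ and $\Delta_1=u^\top\Delta$. Recall that $\|\Delta\|=\tilde O(\varepsilon/\eta)$. The score equation reads
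$$0=S_1+u^\top\nabla^2L(\theta^*)\Delta+\int_0^1u^\top\big(\nabla^2L(\theta^*+\tau\Delta)-\nabla^2L(\theta^*)\big)\Delta\,d\tau.$$

*The integral.* Apply Lemma 1 to the weight $\psi'(X^\top\theta,Y)-\psi'_*$, whose $L^4$ norm is $\tilde O(\varepsilon)$ on the relevant ball. This replaces the integral by its population version, with error $\tilde O(\varepsilon^3/\eta)$. By Taylor's theorem, the population version is
$$\tfrac12\mathbb E[g\psi_*'']\,\|\Pi\Delta\|^2+O(\eta\Delta_1^2+\|\Delta\|^3).$$
Here $\|\Pi\Delta\|^2=(1+o_P(1))\varepsilon^2/J_\perp$, $\|\Delta\|^3=o_P(\varepsilon^2/\eta)$ and $\eta\Delta_1^2=o_P(\eta^2)|\Delta_1|$.

*The linear term.* Put $S'=P_n[g\psi_*'\,\Pi X]$. By (4) and (5), the linear term equals
$$-(1+o_P(1))J_\parallel\Delta_1+S'^\top\Pi S/J_\perp+o_P(\varepsilon^2/\eta).$$
Given all $(g_i,Z_i)$, the product $S'^\top\Pi S$ is a sum of $d-1$ independent products of Gaussian pairs, each with covariance $n^{-1}P_n[g\psi_*\psi_*']$. So it equals $\varepsilon^2(\mathbb E[g\psi_*\psi_*']+o_P(\eta))$.

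Direct differentiation gives $\psi\psi'+\psi''/2=-\xi(1+\psi')-\psi$. Therefore
$$\mathbb E[g(\psi_*\psi_*'+\psi_*''/2)]=-\eta(1-J_\parallel).$$
Combining these estimates, $\Delta_1=S_1/J_\parallel-(1+o_P(1))\beta+o_P(\sigma)$. Comparison with (14) proves the expansion of $\mu(\eta)$.

Finally, $\|\hat\theta-\theta^*\|=o_P(\eta)$, so the Wald standard error is consistent. The coverage claims follow from Theorem 1(a) and the size of $\beta/\sigma$. ∎

### F.2 Proof of Theorem 4

**Increments of $\mu$.** Work in the setting of Theorem 1(a), and put $B(\eta)=\log(\mu(\eta)^2/\eta^2)$. Let $\eta'$ be any deterministic sequence with $\eta'^2-\eta^2=O((1+\eta^2)/\sqrt n)$. Then $\eta'/\eta\to1$, so Theorem 1(a) also applies to $\eta'$. We claim that
$$B(\eta')-B(\eta)=\begin{cases}o(\sigma/\eta)&\text{if }\lambda\to\infty,\\ k\,(\eta'^2-\eta^2)/\eta^2+o(\sigma/\eta)&\text{if }\lambda\to\lambda_0<\infty.\end{cases}\tag{19}$$
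Fix $t\ge\max\{t(\eta),t(\eta')\}$.

*Case $\eta\le1$.* Since $\eta^2\sqrt n\to\infty$, a one-dimensional Taylor expansion shows that the log-likelihood ratio of $\eta'u$ to $\eta u$ is
$$n(\eta'-\eta)S_1-\tfrac n2(\eta'-\eta)^2J_\parallel+o_P(1).$$
Le Cam's third lemma gives the limit law of $m-\mu(\eta)$ under $\eta'u$.

- If $\lambda\to\infty$, then by (14) its center moves by $\eta'-\eta=O(\sigma)$.
- If $\lambda\to\lambda_0$, let $\tau=\lim\sqrt{2n}(\eta'^2-\eta^2)$. By (10), $N_\zeta$ moves by $\tau/2$ and $N_0$ moves by $\tau/\sqrt2$. So $\mathcal Z$ in (12) moves by
$$\tau\Big(\frac{3-2x}{3+2x}+\frac{2x}{1-x}\Big)=\tau(1+k).$$

Under $\eta'u$, the center of $m$ is also $\mu(\eta')$. Equating the two centers proves (19); in the first case we use $\mu(\eta)/\eta\to1$.

*Case $\eta>1$.* Keep $\theta^*$ fixed, and change the standard deviation of $g$ to $\eta'/\eta=1+O(n^{-1/2})$. This alternative is contiguous, and its score $g^2-1$ is uncorrelated with $g\psi_*$. By (14) and the third lemma, the center of $m$ does not move. By affine equivariance, that center is $(\eta/\eta')\mu(\eta')$. This proves (19).

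**Part (b).** Since (19) holds for every such sequence $\eta'$, it holds uniformly on neighborhoods of that size. We have $\hat\eta^2-\eta^2=O_P((1+\eta^2)/\sqrt n)$, so we may substitute $\eta'=\hat\eta$. Also, $2t(\hat\eta)\ge t(\eta)$ with probability tending to one.

If $\lambda\to\infty$, this gives $\tilde\theta=\eta\hat\theta/\mu(\eta)+o_P(\sigma)$, and $\tilde V\sim V$. If $\lambda\to\lambda_0$, it gives
$$\lambda\sqrt d\,\log\big((u^\top\tilde\theta)^2/\eta^2\big)\Rightarrow\mathcal Z-2kN_\zeta.$$
Since $\operatorname{Cov}(\mathcal Z,N_\zeta)=2/(3+2x)$, this limit has variance $\frac43\tilde\nu$. Together with (2) and (3), we get $\sqrt{n/\tilde V}\,a^\top(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,1)$ in both cases.

In particular, $a^\top\tilde\theta/\hat\eta-a^\top u\to0$ in probability. The functions $J_\parallel/\kappa$ and $J_\perp/\kappa$ are continuous with positive limits at $0$ and $\infty$, so they are uniformly continuous in $\log\eta$. Hence $\hat V/\tilde V\to1$.

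**Part (a).** It suffices to check coverage along a subsequence of an arbitrary sequence. We have $\hat\lambda-\lambda=O_P(d^{-1/2}+\lambda n^{-1/2})$.

If $\lambda\ge1+2\gamma_n$, then $\mathcal C\supseteq C_{\rm EM}$ with probability tending to one. A further subsequence is in the setting of Theorem 1(a), so part (b) gives the coverage.

If $\lambda<1+2\gamma_n$, then $\mathcal C\supseteq C_{\rm mom}$ with probability tending to one, and $\eta\to0$. Since $\mathbb ET=(a^\top\theta^*)^2$ and $n\operatorname{Var}T\to1$, Lyapunov's theorem gives the coverage.

**Part (c).** We use the second moment method, as is done for spiked matrices in [20]. Let $\mathbb P_0$ be the law under which $Y\sim\mathcal N(0,1+\eta^2)$ is independent of $X$. For $\|\theta\|=\eta$, let $\Lambda_\theta$ be the likelihood ratio of the sample with respect to $\mathbb P_0$. For one observation, this ratio is the even part of Mehler's kernel. Summing its Hermite expansion gives
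$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=\Big(1-\frac{(\theta^\top\theta')^2}{(1+\eta^2)^2}\Big)^{-n}.$$

For $j\in\{0,1\}$, put $\tau_j=jcn^{-1/4}=o(\eta)$. Let $\bar\Lambda_j$ be the average of $\Lambda_\theta$ over $\theta=\tau_ja+(\eta^2-\tau_j^2)^{1/2}w$, with $w$ uniform on the unit sphere of $a^\perp$. For independent draws from priors $j$ and $j'$,
$$\sqrt n\,\theta^\top\theta'\Rightarrow jj'c^2+\lambda_0N/\sqrt2.$$
The inner product $w^\top w'$ is sub-Gaussian with variance proxy $1/(d-1)$. Since $\lambda_0<1$, this gives uniform integrability, and
$$\mathbb E_0(\bar\Lambda_1-\bar\Lambda_0)^2\to\frac{e^{c^4/(1-\lambda_0^2)}-1}{\sqrt{1-\lambda_0^2}}.$$

For small $c$, the two mixtures are therefore eventually within total variation $(1-2\alpha)/2$. Under the mixture $j=0$, a valid confidence set then contains both $0$ and $cn^{-1/4}$ with probability at least $(1-2\alpha)/2-o(1)$. The same bound holds at some point in the support of that prior. ∎
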